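# Doubly-Robust Quantile Treatment Effects at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

I determine how accurately the quantile treatment effect on the treated (QTT) can be estimated long after treatment, when distributional parallel trends and copula stability hold in each period. Two pre-treatment periods identify the QTT at every horizon. With $n$ units and no smoothness assumptions, the minimax integrated absolute error at horizon $h$ is of order $h\min\{(h/n)^{1/2},n^{-1/3}\}$. A doubly-robust estimator that repeatedly adds and sorts attains this rate. The cube root arises because long-run counterfactual quantiles follow the isotonic regression of outcome changes on lagged ranks. I then show when errors accumulate. If every lower tail of the distribution gains more than the average, and regularity conditions hold, the same estimator recovers the counterfactual shape at rate $n^{-1/2}$ for all $h\le\exp(n^{1/4})$. If some lower tail does not, the local minimax error grows at least linearly in $h$.

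## 1 Introduction

Difference-in-differences studies usually report a path of effects, one for each period after treatment. Distributional questions, such as whether a minimum wage compresses earnings, are often about the far end of that path.

Callaway and Li (2019) identify the QTT in the first treated period. They assume that the dependence between the change in the untreated outcome and its lagged level does not move over time. Miller (2022) makes their estimator doubly robust. If the same assumptions are maintained in later periods, each counterfactual distribution becomes the input for the next. A copula estimated once is then used $h$ times, and fixed-horizon asymptotics do not say what happens to its error.

I answer this question in three steps.

First, I find the long-run counterfactual for an arbitrary copula. When the centered distribution of changes is constant, the centered quantile function is $h$ times an isotonic regression, up to an error of order $\sqrt h$.

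Second, I show that the minimax error for the QTT is of order
$$r(n,h)=h\min\{(h/n)^{1/2},\,n^{-1/3}\}$$
for all $n$ and $h$. This is the main result. The average treatment effect on the treated (ATT) can be estimated with error $h/\sqrt n$ under the same assumptions, so quantiles become strictly harder than means. The estimator that attains the rate is doubly robust, and its analysis does not require the outcomes or the copula to have densities.

Third, I show that mean reversion stops the accumulation. The counterfactual then forgets its initial shape at a geometric rate, and the estimator forgets its earlier errors. The condition is a sign restriction on one identified curve, and a lower bound shows that it cannot be dropped.

### 1.1 Literature Review

The closest papers are Callaway and Li (2019) and Miller (2022). I take from them the one-period identification argument and the doubly-robust estimator of the distribution of untreated changes. The latter parallels the ATT estimator of Sant'Anna and Zhao (2020). Fan and Yu (2012) give bounds on the QTT when the copula is unrestricted.

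Callaway and Sant'Anna (2021) study paths of average effects. Ciaccio (2024) studies paths of quantile effects, borrowing the copula from the control group as in Callaway, Li, and Oka (2018). Sun and Tchetgen Tchetgen (2025) give efficient estimators in the two-period changes-in-changes model. All of these papers hold the number of periods fixed. I know of no earlier upper or lower risk bound for the copula-stability QTT that tracks the horizon.

The population recursion is not new. It is the $C$-convolution of Cherubini, Mulinacci, and Romagnoli (2011). Cherubini, Gobbi, and Mulinacci (2016) solve the Gaussian case, where the variance stays bounded exactly when the correlation is negative. The continuous-time relative is the rank-based diffusion. For it, Jourdain and Malrieu (2008) and Jourdain and Reygner (2013) prove convergence to equilibrium under the sign condition used in Section 5. The second paper also proves contraction in Wasserstein distances.

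Several of my tools adapt ideas from scalar conservation laws. Adding and sorting is a version of the transport-collapse scheme of Brenier (1984). Projection onto monotone functions appears in Brenier (2009), square-root error bounds in Kuznetsov (1976), and one-sided spreading estimates in Oleinik (1957). These papers take the law of motion as given. Here it is estimated from one cross-section of changes, and the same sampling error enters every step.

### 1.2 Structure of the Paper

Section 2 gives the model, identification, and the long-run counterfactual. Section 3 defines the estimator. Section 4 gives the minimax rate, Section 5 treats mean reversion, and Section 6 concludes. All proofs are in the appendices.

## 2 Assumptions and Setting

### 2.1 Setting

Units are observed in periods $t=-1,0,1,\dots,h$, together with covariates $X$. Units with $D=1$ are treated from period 1 onward, and units with $D=0$ are never treated. The observed outcome $Y_t$ equals the untreated outcome $Y_t(0)$ when $t\le0$ or $D=0$. Write $\Delta Y_t=Y_t-Y_{t-1}$.

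Given $D=1$, let $Q_t$, $Q_t^1$, and $g_t$ be the left-continuous quantile functions of $Y_t(0)$, $Y_t$, and $\Delta Y_t(0)$. Let $G_t$ be the cdf corresponding to $g_t$. The parameter of interest is
$$QTT_h(\tau)=Q_h^1(\tau)-Q_h(\tau),\qquad 0<\tau<1.$$
Its integral is $ATT_h$. I write $\|\cdot\|_p$ for the Lebesgue $L_p$ norm and $\bar q=q-\int_0^1q$ for a centered quantile function.

### 2.2 Identification Assumptions

**Assumption ID.1 (Copula Stability).** One copula $C$ is a copula of $(\Delta Y_t(0),Y_{t-1}(0))$ given $D=1$ for every $t\ge0$.

Miller (2022) states this condition given $X$. The formula he estimates uses the copula without conditioning on $X$, and that is the version I adopt. It holds in a two-way fixed effects model with iid shocks, for a random walk, and for heterogeneous trends $Y_t(0)=(t+2)\eta$.

**Assumption ID.2.** $\Delta Y_t(0)\perp\!\!\!\perp D\mid X$ for each $t\ge1$.

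This assumption is imposed one period at a time, so the two groups may have different serial dependence. That matters for the lower bounds. If long differences were also assumed to be comparable across groups, the controls would reveal $Q_h$ up to a bounded error.

**Assumption ID.3.** Given $D=1$, the cdfs of $Y_{-1}$ and $\Delta Y_0$ are continuous, and $E[e^{|Y_{-1}|}\mid D=1]\le3$. For all $t\ge0$, $|\Delta Y_t|\le1$ and $|\Delta Y_t(0)|\le1$.

The numerical constants only fix the unit of measurement.

**Assumption ID.4.** The $n$ units are independent and identically distributed.

**Assumption ID.5.** $p:=P(D=1)\ge\underline p$ for a fixed $\underline p\in(0,1/2]$, and $p(X):=P(D=1\mid X)<1$ almost surely.

### 2.3 Identification

Let $(U,V)$ have cdf $C$. For a quantile function $q$, let $\mathcal T_tq$ be the quantile function of $q(V)+g_t(U)$. Put $P_t(z|X)=P(\Delta Y_t\le z\mid X,D=0)$.

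**Theorem 1.** Under ID.1–ID.5, $Q_t=\mathcal T_tQ_{t-1}$ for $t\ge1$, and $G_t(z)=E[P_t(z|X)\mid D=1]$. Hence $QTT_h$ is identified for every $h$.

This is the argument of Callaway and Li (2019), repeated. To describe where it leads, define
$$m_t(v)=E[\bar g_t(U)\mid V=v],\qquad \phi_t(v)=\int_0^vm_t .$$
Thus $\phi_t(v)/v$ is the amount by which the bottom fraction $v$ of the treated group would gain more than the average. Let $\Pi$ be the $L_2$ projection onto nondecreasing functions. The function $\Pi m_t$ is the isotonic regression of the centered change on the lagged rank. It is the derivative of the greatest convex minorant of $\phi_t$.

**Theorem 2.** Let $S_0=0$ and $S_t=\Pi(S_{t-1}+m_t)$. Under ID.1 and ID.3,
$$\|\bar Q_h-S_h\|_2^2\le\|\bar Q_0\|_2^2+\sum_{t=1}^h\|\bar g_t\|_2^2\le h+K$$
for a universal constant $K$. If $m_t=m$ for all $t$, then $S_h=h\,\Pi m$.

With constant $m$, the distribution therefore fans out at a linear rate exactly when $\phi$ is negative somewhere. Ranks that the isotonic regression pools move at a common speed.

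## 3 Estimation

Let $\hat\pi$ and $\hat P_t$ be estimates of $p(\cdot)$ and $P_t$. Either may be misspecified.

**Assumption NP.1.** The nuisance functions are fitted on an independent sample, on which I condition. They satisfy $0\le\hat\pi\le1-\underline p$ and $0\le\hat P_t\le1$.

Their errors enter only through the product
$$\delta=\max_{1\le t\le h}\int_{-1}^1E\big[\,|\hat\pi(X)-p(X)|\,|\hat P_t(z|X)-P_t(z|X)|\,\big]\,dz,$$
which is zero if the propensity score or the conditional cdfs are correct.

Let $N$ be the number of treated units, and set all estimates to zero if $N=0$. I identify a vector in $\mathbb R^N$ with the step function that takes its $j$th value on $((j-1)/N,j/N]$.

**Step 1: changes.** Compute the estimator of Miller (2022) in each period,
$$\tilde G_t(z)=\frac1N\sum_{i=1}^n\left[D_i\hat P_t(z|X_i)+\frac{(1-D_i)\hat\pi(X_i)}{1-\hat\pi(X_i)}\Big(\mathbb 1\{\Delta Y_{it}\le z\}-\hat P_t(z|X_i)\Big)\right].$$
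It need not be monotone, so invert it by rearrangement (Chernozhukov, Fernández-Val, and Galichon 2010):
$$\hat g_t(u)=-1+\int_{-1}^1\mathbb 1\{\tilde G_t(z)<u\}\,dz,\qquad \hat z_{t,r}=N\int_{(r-1)/N}^{r/N}\hat g_t .$$

**Step 2: copula.** Label the treated units $1,\dots,N$ in increasing order of $Y_{-1}$. Let $r_j$ be the rank of unit $j$'s change $\Delta Y_0$ among the treated. With $b=\lfloor N^{1/3}\rfloor$, put the first $b$ entries of $(r_1,\dots,r_N)$ in decreasing order, and do the same to the last $b$ entries. Call the resulting permutation $\sigma$.

**Step 3: recursion.** Let $\hat Q_0$ be the sorted vector of treated outcomes in period 0, and set
$$\hat Q_t=\operatorname{sort}\big(\hat Q_{t-1,j}+\hat z_{t,\sigma_j}\big)_{j\le N}.$$

Finally, $\widehat{QTT}_h=\hat Q_h^1-\hat Q_h$, where $\hat Q_h^1$ is the sorted vector of treated outcomes in period $h$.

The reordering in Step 2 is needed only in Section 5. Without it, a top-ranked unit that happened to draw a large change would receive a large change in every period and drift away from the rest.

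## 4 Asymptotic Properties

From here on, $K$ and $c$ are positive constants that may change from line to line. They never depend on $n$ or $h$.

The lower bounds use the following *basic design*, built from a pair $(Z,V)$ with $|Z|\le1$, $V$ uniform, and $Z$ atomless given $V$.

- There are no covariates, and $P(D=1)=1/2$.
- For the treated, $Y_{-1}$ has a fixed law satisfying ID.3. Each $\Delta Y_t(0)$, $t\ge0$, is drawn from the law of $Z$ given that $V$ equals the population rank of $Y_{t-1}(0)$. The observed outcome is $Y_t=Y_{-1}$ for $t\ge1$.
- A control starts at zero and repeats a single draw of $Z$ as its change in every period.

The law of $Y_t(0)$ among the treated stays atomless, so ID.1–ID.5 hold. A unit's data are a fixed function of $(D,Z,V)$, and $Q_h^1$ is known.

**Theorem 3.** For all $n,h\ge1$:

(i) Under ID.1–ID.5 and NP.1, with $K$ depending only on $\underline p$,
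$$E\|\widehat{QTT}_h-QTT_h\|_1\le K\{r(n,h)+h\delta\}.$$

(ii) There is a universal $c>0$ such that every estimator $\hat T$ has
$$E\|\hat T-QTT_h\|_1\ge c\,r(n,h)$$
in some basic design.

The estimator is therefore minimax when either nuisance function is correct. It keeps this rate whenever $\delta\lesssim\min\{(h/n)^{1/2},n^{-1/3}\}$. At $h=1$ this is the usual product condition. For $h\ge n^{1/3}$, an $L_2$ rate of $n^{-1/6}$ for each nuisance function is enough.

The rate has a simple explanation. Within $h$ periods the treated population can split into $k\asymp h$ groups that no longer exchange ranks. The speed of each group must be learned from its own $n/k$ members, which gives an error of $h\sqrt{k/n}$. Adjacent speeds differ by about $1/k$, and they can be told apart only while $k\lesssim n^{1/3}$.

## 5 Mean Reversion

**Assumption MR.** For some $\kappa\in(0,1/2)$ and every $t\ge1$:

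(i) $C$ has a density with values in $[\kappa,1/\kappa]$;

(ii) the law of $\bar g_t(U)$ dominates $\kappa$ times Lebesgue measure on $[-\kappa,\kappa]$;

(iii) $m_t\ge\kappa$ on $(0,\kappa]$, $m_t\le-\kappa$ on $[1-\kappa,1)$, and $\phi_t\ge\kappa^2$ on $[\kappa,1-\kappa]$.

Part (iii) is a uniform version of $\phi_t>0$. For an example, take $Y_t(0)=\mu_t+\eta+e_t$, with $\eta$ Laplace of scale $1/2$ and independent shocks $e_t$ uniform on $[-1/4,1/4]$. The copula density lies in $[e^{-1},e]$. The function $m_t$ decreases from a positive value to a negative one, so MR holds.

**Theorem 4.** Suppose ID.1–ID.5, NP.1, and MR hold. The following bounds hold with constants depending only on $\kappa$ and $\underline p$.

(i) Let $Q_h'$ be the result of the recursion from any other starting point with $\int e^{|Q_0'|}\le9$. Then $\|\bar Q_h-\bar Q_h'\|_1\le Ke^{-ch}$. If $\bar g_t=\bar g$ for all $t$, there is a quantile function $Q_\infty$, determined by $C$ and $\bar g$ alone, with $\|\bar Q_h-Q_\infty\|_1\le Ke^{-ch}$.

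(ii) If $\delta\le c$ and $h\le\exp(n^{1/4})$, then
$$E\big\|\bar{\hat Q}_h-\bar Q_h\big\|_1\le K(n^{-1/2}+\delta).$$

Since $QTT_h-ATT_h=\bar Q_h^1-\bar Q_h$, part (ii) says that the counterfactual error can grow only through the mean. Part (i) bears on the content of ID.1. In a single period, a copula restriction leaves the two marginals free. When it is maintained under mean reversion, the copula and the distribution of changes eventually determine the shape of the distribution of levels.

The next theorem shows that the sign of $\phi$ is what separates the two behaviors. Consider basic designs with $Z=g(U)$, where the law of $Z$ is known and has a density bounded away from zero near its mean. Only the copula is unknown. Fix a continuous, strictly positive copula density $f_0$ on $[0,1]^2$, with associated functions $m$ and $\phi$. Let $R_\varepsilon(n,h)$ be the minimax $L_1$ risk for $QTT_h$ over copula densities $f$ with $\|f-f_0\|_\infty\le\varepsilon$.

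**Theorem 5.** For every sufficiently small $\varepsilon>0$, with constants depending on $f_0$, $g$, and $\varepsilon$:

(i) If $\phi>0$ on $(0,1)$ and $m(0)m(1)\ne0$, then $R_\varepsilon(n,h)\le K/\sqrt n$ for $h\le\exp(n^{1/4})$.

(ii) If $\phi(v_0)\le0$ for some $v_0\in(0,1)$, then $R_\varepsilon(n,h)\ge ch/\sqrt n$ for $h\ge K$.

(iii) If the difference quotients of $m$ have a positive lower bound, then $R_\varepsilon(n,h)\asymp hn^{-1/3}$ for $h\ge Kn^{2/3}$.

For $f_0=1+\vartheta(2u-1)(2v-1)$ with $|\vartheta|<1$, part (i) applies when $\vartheta<0$, part (ii) when $\vartheta\ge0$, and part (iii) when $\vartheta>0$. The cube root thus appears near very ordinary copulas.

## 6 Conclusion

Copula stability identifies the whole path of quantile effects from two pre-treatment periods, and double robustness carries over to the whole path. In the worst case, the error at horizon $h$ is of order $r(n,h)$. Under mean reversion, the error in the counterfactual shape does not grow. A researcher reporting long-horizon quantile effects should therefore examine the estimated curves $\phi_t$, which are the scaled partial sums of the centered changes in Step 3.

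These results concern integrated error and bounded one-period changes. I have not derived limit distributions or bootstrap validity for growing horizons.

# Appendices

## A Auxiliary Results and Nuisance Function Estimation

I use five standard results. Expectations of suprema are outer expectations.

**(A1) Rearrangement.** If $A$ and $B$ have quantile functions $q_A$ and $q_B$, and $\rho\ge0$ is convex, then $\int\rho(q_A-q_B)\le E\rho(A-B)$ (Cambanis, Simons, and Stout 1976). In particular, sorting two vectors does not increase their average $\rho$-distance. Also, $\|q_A-q_B\|_1=\int|F_A-F_B|$.

**(A2) Empirical cdfs.** The empirical cdf of $N$ draws from $F$ satisfies $P(\|\mathbb F-F\|_\infty>x)\le2e^{-2Nx^2}$ (Massart 1990). The variance formula gives $E\|\mathbb F-F\|_1\le N^{-1/2}\int\sqrt{F(1-F)}$.

**(A3) Entropy.** Under any probability measure, the monotone functions into $[-1,1]$ have $L_2$ bracketing entropy at most $K/\epsilon$. The 1-Lipschitz functions on $[-1,1]$ that vanish at zero have sup-norm entropy at most $K/\epsilon$. A class $\mathcal F$ with envelope $H$ satisfies
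$$E\sup_{f\in\mathcal F}|(\mathbb P_N-P)f|\le\frac K{\sqrt N}\int_0^{\|H\|_{L_2(P)}}\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal F,L_2(P))}\,d\epsilon .$$
See van der Vaart and Wellner (1996, Theorems 2.7.5, 2.7.1, and 2.14.2).

**(A4) Assouad's lemma.** Let laws be indexed by $\omega\in\{0,1\}^k$, and let $I_1,\dots,I_k$ be disjoint intervals. Suppose that any two laws differing only in $\omega_j$ have one-observation $\chi^2$ divergence at most $1/(4n)$, and targets at least $d$ apart in $L_1(I_j)$. Then the minimax $L_1$ risk is at least $kd/4$. Indeed, Pinsker's inequality puts the two samples within total variation $1/2$, so the two risks on $I_j$ sum to at least $d/2$. Average over $\omega$ and sum over $j$.

**(A5) Harris contraction.** Let $W\ge0$, and let a Markov kernel satisfy $\mathsf KW\le\alpha W+B$ with $\alpha<1$. Suppose $\mathsf K(x,\cdot)\ge a\nu$ on $\{W\le R\}$, where $a>0$, $\nu$ is a probability measure, and $R>2B/(1-\alpha)$. Then there are $\beta>0$ and $\bar\alpha<1$, depending only on $(\alpha,B,a,R)$, such that
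$$\int(1+\beta W)\,d|\mu\mathsf K|\le\bar\alpha\int(1+\beta W)\,d|\mu|$$
for all signed measures $\mu$ of total mass zero (Hairer and Mattingly 2011, Theorem 1.3).

**Proposition 1.** Under ID.2–ID.5 and NP.1, for each $t\le h$, $E\|\hat g_t-g_t\|_1\le K(n^{-1/2}+\delta)$. With probability at least $1-Ke^{-cn^{1/3}}$, $\|\hat g_t-g_t\|_1\le K(n^{-1/3}+\delta)$.

*Proof.* The formula for $\hat g_t$ returns $g_t$ when applied to $G_t$. Fubini's theorem then gives $\|\hat g_t-g_t\|_1\le\int_{-1}^1|\tilde G_t-G_t|$.

Write $\tilde G_t-G_t=N^{-1}\sum_i\zeta_i$, where $\zeta_i(z)$ is the $i$th summand in Step 1 minus $D_iG_t(z)$. These functions are iid and bounded by $1/\underline p$. By ID.2, $pG_t(z)=E[p(X)P_t(z|X)]$, so
$$E\zeta_i(z)=E\left[\frac{\hat\pi(X)-p(X)}{1-\hat\pi(X)}\big(P_t(z|X)-\hat P_t(z|X)\big)\right].$$
Hence $\int_{-1}^1|n^{-1}\sum_i\zeta_i|$ has mean at most $K(n^{-1/2}+\delta)$. By the bounded differences inequality, it exceeds its mean by $n^{-1/3}$ with probability at most $e^{-cn^{1/3}}$. Finally, $P(N<\underline pn/2)\le e^{-cn}$, and $\|\hat g_t-g_t\|_1\le2$ always. $\square$

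## B Proofs of the Theorems in the Main Text

### Proof of Theorem 1

Continuity makes the copula of $(\Delta Y_0,Y_{-1})$ given $D=1$ unique, so $C$ is identified. By ID.1 and Sklar's theorem, $(\Delta Y_t(0),Y_{t-1}(0))$ given $D=1$ has the law of $(g_t(U),Q_{t-1}(V))$. Adding the coordinates gives the recursion. The formula for $G_t$ follows from ID.2 and ID.5, and $Q_0$ and $Q_h^1$ are observed. $\square$

### Proof of Theorem 2

Put $w=S_{t-1}+m_t-S_t$ and $R=\bar Q_{t-1}-S_{t-1}$. Since $\Pi$ projects onto a closed convex cone, $\langle w,S_t\rangle=0$, and $\langle w,q\rangle\le0$ for every nondecreasing $q$. By (A1),
$$\|\bar Q_t-S_t\|_2^2\le E\big(\bar Q_{t-1}(V)+\bar g_t(U)-S_t(V)\big)^2=\|R+w\|_2^2+\|\bar g_t\|_2^2-\|m_t\|_2^2 .$$
Moreover, $\langle R,w\rangle\le-\langle S_{t-1},w\rangle=\langle m_t-w,w\rangle$. Therefore
$$\|R+w\|_2^2\le\|R\|_2^2+2\langle m_t,w\rangle-\|w\|_2^2\le\|R\|_2^2+\|m_t\|_2^2 .$$
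Summing over $t$ gives the bound, and ID.3 bounds its right side by $h+K$.

If $m_t=m$, then $(t-1)\Pi m+m=t\,\Pi m+(m-\Pi m)$. The last term lies in the polar cone and is orthogonal to $\Pi m$. So $S_t=t\,\Pi m$ by induction. $\square$

### Proof of Theorem 3(i)

The event $N<\underline pn/2$ contributes at most $Khe^{-cn}$ to the risk, so I work on its complement.

For treated unit $j$, let $U_j$ and $V_j$ be the population ranks of $\Delta Y_0$ and $Y_{-1}$. Given the treatment indicators, these pairs are a random sample from $C$, labeled so that $V_1<\dots<V_N$. Let $\mathbb P_N$ be their empirical measure. Define the sorted vectors
$$x_t=(Q_t(V_j))_j,\qquad y_0=x_0,\qquad y_t=\operatorname{sort}\big(y_{t-1,j}+g_t(U_j)\big)_j .$$
Put $L=h+1$. For $t\le h$, ID.3 gives $P(|Y_t(0)|\ge L+s\mid D=1)\le3e^{-s}$, and likewise for $Y_t$.

*Step 1: reduction to $y_h-x_h$.* By (A2), $\|x_h-Q_h\|_1$ and $\|\hat Q_h^1-Q_h^1\|_1$ have means at most $Kh/\sqrt n$. Similarly, $\|\hat Q_0-x_0\|_1$ has mean at most $K/\sqrt n$. Let $g_t^N$ be the sorted vector of the $g_t(U_j)$. The permutations $\sigma$ and $r$ differ in at most $2b$ places. By (A1) and Jensen's inequality on each cell,
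$$\|\hat Q_h-y_h\|_1\le\|\hat Q_0-x_0\|_1+\sum_{t=1}^h\left(\frac{4b}N+\|\hat g_t-g_t^N\|_1\right).$$
By Proposition 1 and (A2), this has mean at most $Kh(n^{-1/2}+\delta)$. It remains to prove $E\|y_h-x_h\|_1\le Kr(n,h)$.

*Step 2: the square-root bound.* Let $A_t=Q_{t-1}(V)+g_t(U)$ and $B_t=Q_t(V)$. They have the same law. Since $|g_t|\le1$, we have $\|Q_t-Q_{t-1}\|_\infty\le1$, and so $|A_t-B_t|\le2$. Define
$$\mathbb Z_t(s)=\mathbb P_N\big(\mathbb 1\{A_t\le s\}-\mathbb 1\{B_t\le s\}\big).$$
It has mean zero and variance $\nu_t(s)/N$, where $\nu_t(s)$ is the probability that the two indicators differ. We have $\int\nu_t\le2$, and $\nu_t(s)\le6e^{L-|s|}$ for $|s|>L$. By the Cauchy–Schwarz inequality,
$$E\int_{|s|\le L}|\mathbb Z_t|\le2\sqrt{L/N},\qquad E\int_{|s|>L}|\mathbb Z_t|\le K/\sqrt N.\tag{1}$$
Let $w_t=\operatorname{sort}(x_{t-1,j}+g_t(U_j))_j$. By (A1),
$$\|y_t-x_t\|_1\le\|y_t-w_t\|_1+\|w_t-x_t\|_1\le\|y_{t-1}-x_{t-1}\|_1+\int|\mathbb Z_t| .$$
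Thus $E\|y_h-x_h\|_1\le Kh\sqrt{h/n}$.

*Step 3: the cube-root bound.* Set $M=LN^{-1/3}$. Let $\rho$ be the Huber loss, with $\rho(0)=0$ and $\rho'(s)=\max\{-1,\min(1,s/M)\}$. Then $|s|\le\rho(s)+M/2$. Put $H_t=N^{-1}\sum_j\rho(x_{t,j}-y_{t,j})$. By (A1),
$$N^{-1}\sum_j\rho(w_{t,j}-y_{t,j})\le H_{t-1}.\tag{2}$$

Let $J(s)=\max(\{1\}\cup\{j:x_{t,j}\le s\})$, $T(s)=y_{t,J(s)}$, and $\psi(s)=\rho'(s-T(s))$. The function $T$ is nondecreasing. It is at most $y_{t,j}$ to the left of $x_{t,j}$, and at least $y_{t,j}$ to the right. Hence, for either ordering of $w_{t,j}$ and $x_{t,j}$,
$$\rho(x_{t,j}-y_{t,j})-\rho(w_{t,j}-y_{t,j})=\int_{w_{t,j}}^{x_{t,j}}\rho'(s-y_{t,j})\,ds\le\int_{w_{t,j}}^{x_{t,j}}\psi(s)\,ds .$$
Averaging over $j$ and using (2) gives
$$H_t\le H_{t-1}+\int\psi\,\mathbb Z_t.\tag{3}$$

Since $M\le L$, clipping $T$ to $[-2L,2L]$ does not change $\psi$ on $[-L,L]$. On that interval, $\psi$ therefore belongs to the nonrandom class $\mathcal B$ of functions bounded by 1 with total variation at most $6L/M=6N^{1/3}$. Each member of $\mathcal B$ is a difference of monotone functions bounded by $7N^{1/3}$. By (A3), $\mathcal B$ has bracketing entropy at most $KN^{1/3}/\epsilon$ in $L_2(\nu_t(s)\,ds)$.

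For $\psi\in\mathcal B$, define
$$f_\psi=\int_{-L}^L\psi(s)\big(\mathbb 1\{A_t\le s\}-\mathbb 1\{B_t\le s\}\big)\,ds .$$
These functions have mean zero and envelope 2. Since $|A_t-B_t|\le2$, the Cauchy–Schwarz inequality turns an $\epsilon$-bracket for $\psi$ into a $\sqrt2\epsilon$-bracket for $f_\psi$. By (A3),
$$E\sup_{\psi\in\mathcal B}\left|\int_{-L}^L\psi\,\mathbb Z_t\right|\le\frac K{\sqrt N}\int_0^2\sqrt{1+N^{1/3}/\epsilon}\,d\epsilon\le KN^{-1/3}.$$
The second bound in (1) covers $|s|>L$. Since $H_0=0$, (3) gives $EH_h\le Khn^{-1/3}$. Adding $M/2$ yields $E\|y_h-x_h\|_1\le Khn^{-1/3}$. $\square$

### Proof of Theorem 3(ii)

Set
$$k=\max\{1,\lfloor\min(n^{1/3},h/10)\rfloor\},\qquad\epsilon=\tfrac14\sqrt{k/n}\le\tfrac1{4k},$$
and let $I_j=((j-1)/k,j/k]$ and $a_j=j/(2k)$. Let $\chi(v)$ be 1 when $v$ lies in the upper half of its interval $I_j$, and 0 otherwise. Take independent uniform variables $V$ and $\xi$. For $\omega\in\{0,1\}^k$, define
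$$Z^\omega=a_j+\tfrac14\{\xi+\epsilon\omega_j\xi(1-\xi)-\chi(V)\}\qquad\text{when }V\in I_j .$$
Then $|Z^\omega-a_j|\le1/4$ on $I_j$.

Use the basic design with $Y_{-1}$ uniform on $(0,1)$. Let $q_0^\omega(v)=v$, and let $q_{s+1}^\omega$ be the quantile function of $q_s^\omega(V)+Z^\omega$. Then $Q_h=q_{h+1}^\omega$. The recursion preserves order, is monotone in $Z$, and commutes with adding constants. So $q_s^\omega$ is nondecreasing in $\omega$, and
$$q_s^0\le q_s^\omega\le q_s^0+s\epsilon/16.\tag{4}$$
The main task is to show that the $k$ groups stop exchanging ranks after $5k$ steps.

*Step 1: spreading.* I claim that for $0<v\le1-1/k$,
$$q_s^0(v+1/k)\ge q_s^0(v)+s/(2k).\tag{5}$$
This holds at $s=0$. Suppose it holds at $s$, and let $F$ be the cdf corresponding to $q_{s+1}^0$. Raising $V$ by $1/k$ shifts the conditional law of $Z^0$ by $1/(2k)$. Therefore
$$P\Big(q_s^0(V)+Z^0\le y+\tfrac{s+1}{2k},\ V>\tfrac1k\Big)\le F(y).$$
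It follows that $F(y+\frac{s+1}{2k})\le F(y)+\frac1k$ for all $y$. Letting $y$ increase to $q_{s+1}^0(v)$ gives (5) at $s+1$.

Put $u_j=q_k^0(j/k)$ for $j\ge1$, and choose $u_0\le\min\{\inf q_k^0,\,u_1-1/2\}$. By (5), $u_j-u_{j-1}\ge1/2$ for all $j$. Also, $u_{j-1}\le q_k^0\le u_j$ on $I_j$.

*Step 2: exact solutions.* If $A$ has the triangular density on $[-1,1]$, then $A-\mathbb 1\{A>0\}$ is uniform on $(-1,0)$. Hence $A+\xi-\mathbb 1\{A>0\}$ is again triangular.

On each $I_j$, let $\varpi$ be the quantile function of $A/4$, with its argument rescaled to $I_j$. Then $|\varpi|\le1/4$ and $\chi=\mathbb 1\{\varpi>0\}$ almost everywhere. Suppose $\beta_{j+1}-\beta_j\ge1/2$ for all $j$. Then the function equal to $\beta_j+\varpi$ on $I_j$ is nondecreasing. One step of the recursion with $\omega=0$ maps it to the function equal to $\beta_j+a_j+\varpi$ on $I_j$, and the new constants again satisfy the spacing condition.

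*Step 3: separation.* At time $k$, the function $q_k^0$ lies between the exact solutions with $\beta_j=u_{j-1}-1/4$ and $\beta_j=u_j+1/4$. Order preservation gives, for $s\ge k$,
$$u_{j-1}-\tfrac12+(s-k)a_j\le q_s^0\le u_j+\tfrac12+(s-k)a_j\qquad\text{on }I_j .$$
Combine this with (4). Every value of $q_s^\omega(V)+Z^\omega$ on $I_{j+1}$ exceeds every value on $I_j$ by at least
$$\frac{s-k+1}{2k}-\frac32-\frac{s\epsilon}{16}\ge\frac{7s}{16k}-2 .$$
This is positive for $s\ge5k$. From then on, sorting acts within each $I_j$, so
$$\int_{I_j}q_{s+1}^\omega=\int_{I_j}q_s^\omega+\frac1k\Big(a_j+\frac{\epsilon\omega_j}{24}\Big).\tag{6}$$
If $k=1$, (6) holds for all $s$. If $k\ge2$, then $h\ge10k$. In either case, (6) holds for at least the last $h/2$ steps.

*Step 4: testing.* Let $\omega$ and $\omega'$ agree except that $\omega_j=1$ and $\omega_j'=0$. Monotonicity in $\omega$ and (6) give
$$\int_{I_j}\big(q_{h+1}^\omega-q_{h+1}^{\omega'}\big)\ge\frac{h\epsilon}{48k}.$$
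The variable $\xi+\epsilon\xi(1-\xi)$ has a density on $(0,1)$ within $2\epsilon$ of 1. The $\chi^2$ divergence of the law of $(Z^\omega,V)$ from that of $(Z^{\omega'},V)$ is thus at most $4\epsilon^2/k=1/(4n)$. By (A4), the minimax risk is at least $h\epsilon/192$. Since $k\ge\min(n^{1/3},h)/20$, this is at least $c\,r(n,h)$. $\square$

### Proof of Theorem 4

In this proof, $\mathcal T_t$ uses the centered change $\bar g_t$ and acts on cdfs as well as quantile functions. Put
$$\gamma=\kappa^2/4,\qquad\lambda=\gamma/32,\qquad\theta=\lambda/18,\qquad W(x)=e^{\theta|x|},\qquad\|e\|_W=\int W|e| .$$
Call a law *tight* if it has mean zero and $E\cosh(\lambda Y)\le2$. A tight law has $P(|Y|\ge x)\le4e^{-\lambda x}$.

If $\int e^{|q|}\le9$, Jensen's inequality gives $\int\cosh(\lambda\bar q)\le81^\lambda\le2$. In particular, $\bar Q_0$ and $\bar Q_0'$ are tight. Assumption MR gives
$$\phi_t(v)\ge\kappa^2\min(v,1-v).\tag{7}$$
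I need three lemmas.

**Lemma 1.** Let $V$ be uniform, $|Z|\le2$, $EZ=0$, and $E[Z\mathbb 1\{V\le v\}]\ge\gamma v(1-v)$ for all $v$. If $q$ is the quantile function of a tight law, then $q(V)+Z$ is tight.

*Proof.* Let $A=\lambda q(V)$, let $A'$ be an independent copy, and put $\mu=E\cosh A$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$E\cosh(A+\lambda Z)\le(1+4\lambda^2)\mu+\lambda E[Z\sinh A].$$
Integration by parts gives
$$E[Z\sinh A]\le-\gamma\int v(1-v)\,d\sinh(\lambda q(v))=-\tfrac\gamma2E|\sinh A-\sinh A'| .$$
For $a\ne0$, we have $|\sinh a-\sinh a'|\ge\frac{\sinh a}{2a}|a-a'|$. For $a>0$, this follows from convexity of $\sinh$ on $[0,\infty)$ by separating the cases $a'\ge0$, $-a\le a'<0$, and $a'<-a$. The case $a<0$ is symmetric.

Since $E|a-A'|\ge|a|$, it follows that $E|\sinh A-\sinh A'|\ge\frac12E|\sinh A|\ge\frac12(\mu-1)$. With $\gamma=32\lambda$,
$$E\cosh(A+\lambda Z)\le(1-4\lambda^2)\mu+8\lambda^2\le2.\qquad\square$$

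**Lemma 2.** Let $F_t$ and $\tilde F_t$, $0\le t\le h$, be cdfs of tight laws. Suppose $F_t=\mathcal T_tF_{t-1}$, and put $e_t=\tilde F_t-\mathcal T_t\tilde F_{t-1}$. Under MR,
$$\|\tilde F_h-F_h\|_1\le\min\{\|\tilde F_0-F_0\|_1,\,Ke^{-ch}\}+K\sum_{t=1}^he^{-c(h-t)}\|e_t\|_W .$$

*Proof.* Let $F$ and $\tilde F$ be any cdfs with finite means and quantile functions $q$ and $\tilde q$. Put $Z=\bar g_t(U)$. For a bounded function $\psi$ with primitive $\Psi$,
$$\begin{aligned}\int\psi\,(\mathcal T_t\tilde F-\mathcal T_tF)&=E[\Psi(q(V)+Z)-\Psi(\tilde q(V)+Z)]\\&=\int E\big[\psi(x+Z)\big(\mathbb 1\{V\le\tilde F(x)\}-\mathbb 1\{V\le F(x)\}\big)\big]\,dx .\end{aligned}$$
Let $J_x$ be the interval between $F(x)$ and $\tilde F(x)$. If it is degenerate, use $(0,\kappa)$ for $x<0$ and $(1-\kappa,1)$ for $x\ge0$. Let $\mathsf K(x,\cdot)$ be the law of $x+Z$ given $V\in J_x$. Treating functions as densities of signed measures, the display says
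$$\mathcal T_t\tilde F-\mathcal T_tF=(\tilde F-F)\mathsf K,\qquad\text{so}\qquad\|\mathcal T_t\tilde F-\mathcal T_tF\|_W\le e^{2\theta}\|\tilde F-F\|_W.\tag{8}$$
Let $\mathsf K_t$ be this kernel for $F_{t-1}$ and $\tilde F_{t-1}$. Then
$$\tilde F_t-F_t=(\tilde F_{t-1}-F_{t-1})\mathsf K_t+e_t.\tag{9}$$

Choose $x_0\ge2$ with $4e^{-\lambda x_0}\le\kappa$. Tightness gives $J_x\subset[1-\kappa,1]$ for $x\ge x_0$, and $J_x\subset[0,\kappa]$ for $x\le-x_0$. By MR(iii), for $|x|\ge x_0$,
$$\mathsf K_tW(x)\le(1-\theta\kappa+4\theta^2)W(x)\le\alpha W(x),\qquad\alpha=1-\theta\kappa/2 .$$
Every product of these kernels therefore satisfies the drift condition of (A5), with $B=e^{\theta(x_0+2)}/(1-\alpha)$.

Fix $R>2B/(1-\alpha)$. By MR(i) and MR(ii), $\mathsf K_t(x,dy)\ge\kappa^2\mathbb 1\{|y-x|\le\kappa\}\,dy$. The set $\{W\le R\}$ is a bounded interval. So for some $\ell$ depending only on $\kappa$, every product of $\ell$ kernels started in that interval dominates a fixed multiple of the uniform law on it.

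Apply (A5) to consecutive blocks of $\ell$ kernels. Each leftover kernel multiplies $\|\cdot\|_W$ by at most $e^{2\theta}$. Thus a product of $j$ kernels maps any $e$ with $\int e=0$ to a function of $L_1$ norm at most $Ke^{-cj}\|e\|_W$.

All the laws have mean zero, so $\int e_t=\int(\tilde F_0-F_0)=0$. Tightness gives $\|\tilde F_0-F_0\|_W\le K$, and Markov kernels do not increase $L_1$ norms. Iterating (9) finishes the proof. $\square$

**Lemma 3.** Let $v_*=\min(v,1-v)$ and $\Lambda(v)=3\lambda^{-1}\log(4/v_*)$. Define
$$\Gamma_N=\sup\big|(\mathbb P_N-P)\Psi(q(V)+g(U))\big| ,$$
where $q$ and $g$ are nondecreasing, $|q|\le\Lambda$, $|g|\le2$, and $\Psi$ is absolutely continuous with $\Psi(0)=0$ and $|\Psi'|\le W$. Then $E\Gamma_N\le K/\sqrt N$.

*Proof.* For $l\ge1$, the event $E_l=\{2^{-l-1}<V_*\le2^{-l}\}$ has probability $2^{-l}$. On it, $|q|+|g|\le3\lambda^{-1}(l+3)\log2+2\le Kl$. On this range, $\Psi$ has Lipschitz constant at most $K2^{l/6}$.

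Divide the functions $\mathbb 1_{E_l}\Psi(q+g)$ by $Kl2^{l/6}$. The resulting class has envelope $\mathbb 1_{E_l}$. Combining brackets for $q$ and $g$ with a sup-norm net for $\Psi$ bounds its bracketing entropy under $P(\cdot\mid E_l)$ by $K/\epsilon$. By (A3), $E_l$ contributes at most $Kl2^{l/6}2^{-l/2}/\sqrt N$. Sum over $l$. $\square$

*Proof of part (i).* By (7) and Lemma 1, both recursions stay tight. Lemma 2 with $e_t=0$ gives the first claim. If $\bar g_t$ is constant, apply the lemma to the starting points $\bar Q_0$ and $\bar Q_1$. This gives $\|\bar Q_{h+1}-\bar Q_h\|_1\le Ke^{-ch}$, so the sequence converges geometrically. By the first claim, the limit does not depend on the start.

*Proof of part (ii).* I may assume that $n$ is large, since otherwise $h$ is bounded. Use the notation $U_j$, $V_j$, and $\mathbb P_N$ from the proof of Theorem 3(i).

*Step 1: a nonrandom start.* Put $\bar z_{t,r}=\hat z_{t,r}-\int\hat g_t$. Let $\tilde y_0$ be the vector of averages of $\bar Q_0$ over the $N$ cells, which is tight by Jensen's inequality. Set
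$$\tilde y_t=\operatorname{sort}(\tilde y_{t-1,j}+\bar z_{t,\sigma_j})_j .$$
By (A1), both $\|\bar{\hat Q}_h-\tilde y_h\|_1$ and $\|\tilde y_0-\bar Q_0\|_1$ are at most $2\|\bar{\hat Q}_0-\bar Q_0\|_1$, which has mean at most $K/\sqrt n$. It suffices to bound $\|\tilde y_h-\bar Q_h\|_1$.

*Step 2: the estimated recursion stays tight.* Let $d_U$ and $d_V$ be the sup-norm distances of the empirical cdfs of the $U_j$ and the $V_j$ from the uniform cdf. With $U_{(0)}=0$, let $g_t^*$ equal $\bar z_{t,r}$ on $(U_{(r-1)},U_{(r)}]$ and $\bar z_{t,N}$ above $U_{(N)}$. This function is nondecreasing, has oscillation at most 2, and satisfies $g_t^*(U_j)=\bar z_{t,r_j}$. Comparing cdfs through (A1) gives
$$\|g_t^*-\bar g_t\|_1\le2d_U+2/N+2\|\hat g_t-g_t\|_1.\tag{10}$$

Let $\mathcal E$ be the event on which all of the following hold:

- $N\ge\underline pn/2$ and $d_V\le N^{-1/3}$.
- $\|g_t^*-\bar g_t\|_1\le\kappa^3/8$ for every $t\le h$.
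- For $b\le j\le N/2$, the empirical cdf of $U_1,\dots,U_j$ is uniformly within $\kappa^2/16$ of the cdf of $U$ given $V\le v$, at $v=V_{j+1}$.
- The same holds for the last $j$ units and the cdf of $U$ given $V>v$, at $v=V_{N-j}$.

Given $V_{j+1}=v$, the first $j$ pairs are, up to order, a random sample from $C$ conditioned on $V\le v$. The last $j$ pairs behave symmetrically. For $\delta\le c$, (A2), Proposition 1, and a union bound therefore give
$$P(\mathcal E^c)\le K(n+h)e^{-cn^{1/3}}.\tag{11}$$

On $\mathcal E$, take $b\le j\le N/2$ and $v=V_{j+1}$, which is at most $2/3$. By (7) and MR(i),
$$\frac1j\sum_{i\le j}\bar z_{t,\sigma_i}=\frac1j\sum_{i\le j}g_t^*(U_i)\ge\frac{\phi_t(v)}v-\frac{\|g_t^*-\bar g_t\|_1}{\kappa}-\frac{\kappa^2}8\ge\gamma .$$
For $j<b$, the average on the left is at least its value at $j=b$, because the first $b$ changes are in decreasing order. Symmetrically, the last $j$ changes average at most $-\gamma$ for $j\le N/2$.

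The changes sum to zero, so $\sum_{i\le j}\bar z_{t,\sigma_i}\ge\gamma\min(j,N-j)$ for every $j$. After division by $N$, the linear interpolation of these sums is at least $\gamma v(1-v)$. Lemma 1, with $Z=\bar z_{t,\sigma_{\lceil NV\rceil}}$, shows that $\tilde y_t$ is tight for every $t\le h$.

*Step 3: the one-period error.* Continue on $\mathcal E$. Tightness gives
$$|\tilde y_{t,j}|\le\lambda^{-1}\log\frac{4N}{\min(j,N+1-j)}.\tag{12}$$
With $V_0=0$, let $q^*$ equal $\tilde y_{t-1,j}$ on $(V_{j-1},V_j]$ and $\tilde y_{t-1,N}$ above $V_N$. The index $j$ assigned to $v$ satisfies
$$\min(j,N+1-j)/N\ge\max\{1/N,\,v_*-N^{-1/3}\}\ge(v_*/2)^3 .$$
Hence $|q^*|\le\Lambda$.

Let $\tilde F_t$ be the cdf of $\tilde y_t$. I pass from $\tilde F_t$ to $\mathcal T_t\tilde F_{t-1}$ by four replacements, each measured in $\|\cdot\|_W$. For a difference of cdfs, this norm is the largest difference in the expectation of a function $\Psi$ as in Lemma 3.

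1. Replace $\sigma$ by $r$. By (12), this costs at most $K(b/N)(4N)^{1/18}\le K/\sqrt N$. The result is the law of $q^*(V)+g_t^*(U)$ under $\mathbb P_N$.
2. Replace $\mathbb P_N$ by $P$. This costs at most $\Gamma_N$.
3. Replace $g_t^*$ by $\bar g_t$. This costs at most $K\|g_t^*-\bar g_t\|_1$, because the copula density is bounded and $W(\Lambda(v))=(4/v_*)^{1/6}$ is integrable. The result is $\mathcal T_tF^*$, where $F^*$ is the cdf of $q^*(V)$ under $P$.
4. Replace $F^*$ by $\tilde F_{t-1}$. Taking $g=0$ in Lemma 3 gives $\|F^*-\tilde F_{t-1}\|_W\le\Gamma_N$. By (8), this replacement costs at most $e^{2\theta}\Gamma_N$.

By (10), Lemma 3, and Proposition 1,
$$E\big[\|\tilde F_t-\mathcal T_t\tilde F_{t-1}\|_W\,\mathbb 1_{\mathcal E}\big]\le K(n^{-1/2}+\delta).$$
Lemma 2 gives a bound of the same order for $E[\|\tilde y_h-\bar Q_h\|_1\mathbb 1_{\mathcal E}]$. Off $\mathcal E$, this distance is at most $Kh$. By (11) and $h\le\exp(n^{1/4})$, that event contributes at most $K/\sqrt n$. $\square$

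### Proof of Theorem 5

Neither $Q_h^1$ nor the mean of $Q_h$ depends on the copula, so the problem is to estimate $\bar Q_h$. The choice $\hat\pi=1/2$ gives $\delta=0$. Take $\varepsilon\le\frac12\min f_0$, and put $a=\int_0^1(2u-1)g(u)\,du>0$.

*Part (i).* The function $m$ is continuous, and the hypotheses imply $m(0)>0>m(1)$. For small $\varepsilon$, MR therefore holds throughout the neighborhood with a common $\kappa$. Apply Theorem 4(ii).

*Part (ii).* For $0\le\beta\le\varepsilon$, consider the copula densities
$$f_\beta(u,v)=f_0(u,v)-\beta(2u-1)(\mathbb 1\{v\le v_0\}-v_0).$$
They give $\phi_\beta(v)=\phi(v)-\beta a\{\min(v,v_0)-vv_0\}$. The minimum of $\phi_{\varepsilon/2}$ is negative, so it is attained in $(0,1)$. The minimum of $\phi_\varepsilon$ is then strictly smaller. A function and its greatest convex minorant have the same minimum, so $\Pi m_\varepsilon\ne\Pi m_{\varepsilon/2}$. By Theorem 2, the corresponding functions $\bar Q_h$ are at least $ch$ apart in $L_1$ once $h\ge K$.

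Divide $[\varepsilon/2,\varepsilon]$ into $\lceil K\sqrt n\rceil$ equal pieces, with $K$ large enough that adjacent endpoints have $\chi^2$ divergence at most $1/(4n)$. By the triangle inequality, some adjacent pair has targets at least $ch/\sqrt n$ apart. Apply (A4) with $k=1$.

*Part (iii).* The upper bound is Theorem 3(i). For the lower bound, take $k=\lceil n^{1/3}\rceil$, $I_j=((j-1)/k,j/k]$, and
$$f_\omega(u,v)=f_0(u,v)+\frac\beta k(2u-1)\sin(2\pi kv)\sum_{j=1}^k\omega_j\mathbb 1\{v\in I_j\}.$$
For a small fixed $\beta>0$, these are copula densities in the neighborhood, and each $m_\omega$ is increasing. Changing $\omega_j$ moves $m_\omega$ by $2a\beta/(\pi k^2)$ in $L_1(I_j)$. It has $\chi^2$ divergence at most $K\beta^2k^{-3}\le1/(4n)$.

By (A4), the minimax $L_1$ risk for $m_\omega$ is at least $cn^{-1/3}$. By Theorem 2, $\|\bar Q_h-hm_\omega\|_1\le K\sqrt h$. Hence
$$R_\varepsilon(n,h)\ge chn^{-1/3}-K\sqrt h,$$
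and the first term dominates when $h$ is a large enough multiple of $n^{2/3}$. $\square$
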